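\documentclass[a4paper,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathds{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ew}{\widetilde{\mathbb{E}}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{Beating the Plotkin bound with\\ exponentially little excess entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An entanglement-assisted quantum error-correcting code (EAQECC) of
dimension $K$ that corrects the erasure of half of its $n$ letters needs
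at least $\log_2K$ ebits. Teleportation through a $q$-ary classical code
attains this cost, but for large $K$ only up to the Plotkin limit $1-1/q$
on the relative distance. We show that an exponentially small excess of
entanglement is enough to pass this limit. For every $q$ and every
$\delta<1-1/(2q-1)$, there exist codes of positive rate that correct any
$\delta n$ erasures with zero error, assisted by a pure, not necessarily
maximally entangled, state of entropy at most $\log_2K+e^{-\Omega(n)}$.
For qubits this raises the correctable fraction from $1/2$ to $2/3$.
We also prove two converses, in the limit where the excess vanishes as
$n\to\infty$ for fixed $K$, and then $K\to\infty$. The constant
$1-1/(2q-1)$ is optimal among codes whose encoded states approach fully
separable ones. For arbitrary codes, a fraction $1/(2eq+2)$ of the letters
must survive, so the construction is optimal up to a factor that tends to
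$e$ for large $q$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{e} study entanglement-assisted quantum error-correcting
codes (EAQECC) \cite{BDH} in the general model of Grassl, Huber and Winter
\cite{GHW}. Alice and Bob share a finite-dimensional pure state
$\ket{\varphi}^{AB}$, whose cost is its entanglement entropy
$\ell=S(B)_\varphi$, counted in ebits. Alice applies a quantum channel to
$A$ and a message system of dimension $K\geq2$, producing $n$ letters
$X=X_1\ldots X_n$. Each letter has dimension $q\geq2$, which need not be a
prime power. The code has distance (at least) $d$ if, for every
$I\subset[n]$ of size $n-d+1$, Bob can recover the message exactly from
$X_IB$. We give no credit for entanglement left over at the end, so our
$\ell$ is the $\ell_{in}$ of \cite{GHW}.

For $d-1\geq\frac n2$, the entropic Singleton bound of \cite{GHW} says that
\begin{equation}\label{eq:singleton}
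  \log_2K\leq\ell .
\end{equation}
Equality is reached by teleporting the message and protecting the
measurement outcome with a classical code \cite{Grassl,GHW}. Over a fixed
alphabet this scheme is subject to Plotkin's bound \cite{Plotkin}: $K$ stays
bounded once $d/n$ exceeds $1-1/q$ by a constant. Dense coding moves the
limit to $1-1/q^2$, at the price of $n\log_2q$ additional ebits. How large
does the \emph{excess} $\ell-\log_2K$ have to be to get past $1-1/q$?

For linear stabilizer codes, any constant gain in relative distance takes
$\Omega(n)$ ebits, as we recall below. Our main result,
Theorem~\ref{thm:main}, is that for general codes an excess of
$e^{-\Omega(n)}$ suffices, at positive rate, for every relative distance
below
\begin{equation}
  \delta_q:=1-\frac1{2q-1}.
\end{equation}
For example, $n$ qubits can hold $\Omega(n)$ classical bits so that any
$34\%$ of the qubits determine them with certainty, with the help of a shared
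state that is exponentially close to a product state.

To discuss optimality, let $\rho_m$ be the state of $XB$ when the $m$-th
basis state of the message is encoded. We call the code
\emph{$\epsilon$-separable} if every $\rho_m$ is within trace distance
$\epsilon$ of a mixture of product states of $X_1,\ldots,X_n,B$. (The trace
distance is half the trace norm.) Teleportation through a classical code is
$0$-separable, and our codes are $e^{-\Omega(n)}$-separable. Let $\delta^*$
be the supremum of all $\delta$ such that, for every $K$, there is a sequence
of codes of dimension $K$ with $n\to\infty$, $d\geq\delta n$ and
$\ell\to\log_2K$. We prove that
\begin{equation}\label{eq:summary}
  1-\frac1{2q-1}\leq\delta^*
  \leq1-\max\Bigl\{\frac1{q^2},\frac1{2eq+2}\Bigr\}.
\end{equation}
If the codes are required to be $\epsilon$-separable with $\epsilon\to0$,
the supremum is exactly $\delta_q$, whereas for $\epsilon=0$ it is $1-1/q$.
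Without a separability assumption we do not determine it exactly.

Earlier work on the entanglement cost of distance mostly concerns stabilizer
codes or large alphabets. Lai, Brun and Wilde \cite{LBW} proved a Plotkin
bound for stabilizer EAQECC that does not depend on the number of ebits.
Stabilizer constructions with a controlled number of ebits are given in
\cite{Luo,MO}, and Baek, Won and Kim \cite{BWK} bound that number in terms of
the lengths of classical codes. Space-sharing attains the Singleton bound for
assisted classical codes over suitable large alphabets \cite{Yao}, and
non-stabilizer EAQECC are constructed in \cite{DN}. Partially entangled
states are known to have advantages in other zero-error problems
\cite{MOR,Stahlke}, and non-orthogonal product codewords can lower the error
probability on the erasure channel \cite{Wilde}. We know of no earlier family
with $K\to\infty$ and $o(n)$ ebits whose limiting relative distance exceeds
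$1-1/q$.

The paper proceeds from bounds to codes. Section~\ref{sec:warmup} collects
the elementary Plotkin bounds. Section~\ref{sec:almost} treats almost
separable codes, and Section~\ref{sec:general} arbitrary codes of vanishing
excess. The construction is in Section~\ref{sec:constr}, and open questions
are in Section~\ref{sec:disc}.

\section{Plotkin bounds\protect\\ for separable and stabilizer EAQECC}
\label{sec:warmup}
Let $\cL_t$ be the linear span of the operators on $X$ that act on at most
$t$ letters, and let $\Pi_m$ be the support projector of $\rho_m$. For a
code of distance $d$ we have
\begin{equation}\label{eq:code}
  \rho_m^B=\varphi^B,\qquad \Pi_{m'}(P\ox\1)\Pi_m=0
\end{equation}
for all $m\neq m'$ and $P\in\cL_{d-1}$. The second condition is equivalent
to the orthogonality of $\rho_m^{X_IB}$ and $\rho_{m'}^{X_IB}$ for all
$|I|=n-d+1$. We write $p=\tr(\varphi^B)^2\geq2^{-\ell}$. For
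$\bar\rho=\frac1K\sum_m\rho_m$, the Cauchy--Schwarz inequality against
$\1\ox\varphi^B$ gives
\begin{equation}\label{eq:purity}
  \tr(\bar\rho^{X_iB})^2\geq p/q.
\end{equation}
The following benchmarks use standard arguments; cf.\ \cite{LBW,CMRSSW,BWK}.

\begin{theorem}[Elementary Plotkin bounds]\label{thm:elementary}
Every EAQECC satisfies
\begin{equation}\label{eq:all}
  (1-1/K)\,d\leq(1-1/q^2)\,n .
\end{equation}
A $0$-separable EAQECC satisfies
\begin{equation}\label{eq:sep}
  (1-1/K)\,d\leq(1-1/q)\,n .
\end{equation}
An $\mathbb F_q$-linear stabilizer code $[\![n,k,d;c]\!]_q$, encoding
$k\geq1$ qudits with $c$ maximally entangled pairs, satisfies
\begin{equation}\label{eq:stab}
  (1-q^{-2k})\,d\leq(1-1/q)\bigl(n+(k+c)/q\bigr).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Choose $m,m'$ independently and uniformly, and then a Weyl operator $W$ on
$X$ with probability $\tr(\rho_mW\rho_{m'}W^\dagger)/(q^np)$. By twirling,
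these probabilities sum to $1$, and $W$ is trivial on $X_i$ with probability
$\tr(\bar\rho^{X_iB})^2/(qp)\geq1/q^2$. If $m\neq m'$, then $W$ has weight
at least $d$. Taking the mean weight gives Eq.~\eqref{eq:all}.

In the separable case, draw fully product vectors $u\ox x$ and $v\ox y$
independently from decompositions of $\rho_m$ and $\rho_{m'}$, where
$x,y\in B$. If $m\neq m'$ and $\braket xy\neq0$, then $u_i\perp v_i$ in at
least $d$ positions. Otherwise $\bigotimes\ket{v_i}\!\bra{u_i}$, taken over
those positions, would violate Eq.~\eqref{eq:code}. The expectation of
$|\braket xy|^2\sum_i(1-|\braket{u_i}{v_i}|^2)$ is therefore at least
$(1-1/K)dp$. By Eq.~\eqref{eq:purity} it is at most $(1-1/q)np$.

A stabilizer code is described by subspaces
$\mathcal S\subset\mathcal N\subset\mathbb F_q^{2n}$ of dimensions $n-k-c$
and $n+k-c$, where $\mathcal S$ is isotropic and all vectors in
$\mathcal N\setminus\mathcal S$ have weight at least $d$. Every Lagrangian
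subspace has a complement spanned by one coordinate vector from each
position. Hence $\mathcal S$ has a complement $\mathcal U$ spanned by
$n+k+c$ coordinate vectors, at least one from each position. The space
$\mathcal U\cap\mathcal N$ has dimension $2k$, its nonzero words have weight
at least $d$, and its mean weight is at most
$(n-k-c)(1-1/q)+(k+c)(1-1/q^2)$.
\end{IEEEproof}

\section{Plotkin bound\protect\\ for almost separable EAQECC}
\label{sec:almost}
The proof of Eq.~\eqref{eq:sep} counts exactly orthogonal letters, and this
count is unstable under perturbations. Its stable replacement is the
following metric on product unit vectors:
\begin{equation}\label{eq:D}
  D(u,v)=\sum_{i=1}^n\sqrt{1-|\braket{u_i}{v_i}|^2}.
\end{equation}
Each summand is a trace distance. For Haar-random $v_i$ it is at most
$z\in[0,1]$ with probability $z^{2q-2}$, so its mean is $\delta_q$.

\begin{theorem}[Robust Plotkin bound]\label{thm:robust}
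Every $\epsilon$-separable EAQECC satisfies
\begin{equation}
  \frac dn\leq\delta_q+\frac6K+6\sqrt{\epsilon2^\ell}.
\end{equation}
\end{theorem}

Here and in the next section we use the following random pair of vectors.
Suppose that the states $\omega_m$ are separable between $X$ and $B$, and
that their average trace distance from the $\rho_m$ is at most $\epsilon$.
Write each $\omega_m$ as a mixture of unit vectors $u\ox x$. Draw $(m,u,x)$
and $(m',v,y)$ independently, with $m$ and $m'$ uniform. Following the idea
of \cite{CMRSSW}, we weight a pair by the overlap on Bob's side:
\begin{equation}\label{eq:tilt}
  w=|\braket xy|^2,\qquad \Ew f=\EE[wf]/\EE w .
\end{equation}
Finally, put
\[
  \eta(u,v)=\max\{|\bra vP\ket u|:P\in\cL_{d-1},\ \|P\|\leq1\}.
\]

\begin{IEEEproof}[Proof of Theorem~\ref{thm:robust}]
We can take $u$ and $v$ to be product vectors. Lemma~\ref{lem:hybrid} below,
with $G=[n]$, gives $(1-2\eta)d\leq D(u,v)$, and Lemma~\ref{lem:pair} bounds
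$\Ew\eta$. It remains to show that $\Ew D\leq\delta_qn$.

Each summand of $D$ equals $2^{-1/2}\|\proj{u_i}-\proj{v_i}\|_2$. This is a
Euclidean distance, so its double integral against a signed measure of total
mass zero is non-positive \cite{Schoenberg}. Subtracting a multiple of the
Haar measure from an arbitrary signed measure, we see that $\delta_q$ minus
this distance is a positive semidefinite kernel. Hence so is $\delta_qn-D$.
Since $w$ is also positive semidefinite, so is their product, and
$\EE[w(\delta_qn-D)]\geq0$.
\end{IEEEproof}

\begin{lemma}\label{lem:pair}
If the $\rho_m$ satisfy Eq.~\eqref{eq:code}, then
\[
  \Ew\eta\leq\theta:=3/K+3\sqrt{\epsilon2^\ell}.
\]
\end{lemma}

\begin{IEEEproof}
Since $\eta\leq1$, we may assume $\epsilon\leq p/4$. Given $m,m'$, the mean
of $w$ is $\tr\omega_m^B\omega_{m'}^B$. It follows that
$\EE w\geq p-2\epsilon\geq p/2$ and $\EE[w;m=m']\leq(p+2\epsilon)/K$. The
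pairs with $m=m'$ thus contribute at most $3/K$ to $\Ew\eta$.

For $m\neq m'$, Eq.~\eqref{eq:code} gives
\[
  \sqrt w\,\eta\leq\|(\1-\Pi_m)\,u\ox x\|+\|(\1-\Pi_{m'})\,v\ox y\| .
\]
Both terms have mean square at most $\epsilon$. By Cauchy--Schwarz, these
pairs contribute at most $2\sqrt{\epsilon/\EE w}\leq3\sqrt{\epsilon/p}$.
\end{IEEEproof}

\medskip
The next lemma uses the distance observable of Osborne and Winter \cite{OW},
which is a Lipschitz observable in the sense of the quantum Wasserstein
distance \cite{DMTL,DT}. Superscripts on a vector denote its marginals.

\begin{lemma}\label{lem:hybrid}
Let $u,v\in X$ be unit vectors and let $G\subset[n]$ satisfy
$d':=d-n+|G|\geq1$. For $i\in G$ put $Y=X_{G\setminus\{i\}}$, let $Y'$ be a
copy of $Y$, and define
\[
  T_i=\tfrac12\bigl\|u^{YX_i}\ox v^{Y'}-u^Y\ox v^{Y'X_i}\bigr\|_1 .
\]
Then $(1-2\eta(u,v))\,d'\leq\sum_{i\in G}T_i$.
\end{lemma}

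\begin{IEEEproof}
By the Hahn--Banach theorem there is an operator $Z$ with $\|Z\|_1\leq\eta$
and $\bra vP\ket u+\tr PZ=0$ for all $P\in\cL_{d-1}$. Take its singular value
decomposition $Z=\sum_{j\geq1}s_j\ket{a_j}\!\bra{b_j}$. With an auxiliary
register, define
\begin{align*}
  U&=u\ox\ket0+u', & u'&=\textstyle\sum_j\sqrt{s_j}\,a_j\ox\ket j,\\
  V&=v\ox\ket0+v', & v'&=\textstyle\sum_j\sqrt{s_j}\,b_j\ox\ket j.
\end{align*}
Then $\|u'\|^2=\|v'\|^2\leq\eta$, and $\bra VP\ket U=0$ for
$P\in\cL_{d-1}$.

Let $\cV_j$ be spanned by the vectors $PU$, where $P$ acts on the letters
outside $G$ and on at most $j$ letters in $G$. Let $H$ be the sum of the
projectors onto $\cV_0^\perp,\ldots,\cV_{d'-1}^\perp$. It acts trivially on
the letters outside $G$, and $0\leq H\leq d'$, $HU=0$, $HV=d'V$. Thus
$H_0=\bra0H\ket0$ is an observable on $X_G$ with
$\bra uH_0\ket u=\bra{u'}H\ket{u'}\leq\eta d'$. In the same way
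$\bra v(d'-H_0)\ket v\leq\eta d'$, so
\begin{equation}\label{eq:gap}
  \tr H_0(v^{X_G}-u^{X_G})\geq(1-2\eta)d'.
\end{equation}

For $i\in G$, define $H^{(i)}$ like $H$, with each $\cV_j$ replaced by the
space generated from it by the operators on $X_i$. This space lies between
$\cV_j$ and $\cV_{j+1}$, so telescoping gives $0\leq H-H^{(i)}\leq\1$.
Moreover, $H^{(i)}$ acts trivially on $X_i$. Consequently
$\tr H_0(\alpha-\alpha')\leq\frac12\|\alpha-\alpha'\|_1$ for all states with
$\tr_{X_i}\alpha=\tr_{X_i}\alpha'$.

Now pass from $u^{X_G}$ to $v^{X_G}$ through the states
$v^{X_F}\ox u^{X_{G\setminus F}}$, adding one element $i$ to $F$ at a time.
Two consecutive states agree after tracing out $X_i$, and they are marginals
of the two states in the definition of $T_i$. That step therefore contributes
at most $T_i$ to the left hand side of Eq.~\eqref{eq:gap}.
\end{IEEEproof}

\section{Entropic Plotkin bound\protect\\ for EAQECC of vanishing excess}
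\label{sec:general}
We now allow arbitrary entanglement between the letters. Weak monotonicity
of the entropy, which underlies the proof of Eq.~\eqref{eq:singleton} in
\cite{GHW}, enters twice. It separates a large block of letters from Bob, and
it limits the entanglement within half of that block.

\begin{theorem}[Entropic Plotkin bound]\label{thm:general}
Fix $q$ and $K$, and consider a sequence of EAQECC of dimension $K$ with
$n\to\infty$, $\ell\to\log_2K$ and $d/n\to\delta>\frac12$. Then
\begin{equation}
  1-\delta\geq(2\delta-1)\Bigl(\frac1{2eq}-\frac3K\Bigr).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $r=n-d+1$. For large $n$, partition $[n]$ into $I_1,I_2,J$ with
$|I_1|=|I_2|=r$. Encode half of a maximally entangled state with reference
$R$. Since $I(R:B)=0$ and $X_{I_j}B$ recovers the message,
\[
  I(RB:X_{I_j})\geq I(R:X_{I_j}|B)=2\log_2K .
\]
Weak monotonicity gives
\[
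  I(RB:X_{I_1}X_J)+I(RB:X_{I_2})\leq2S(RB),
\]
and $S(RB)=\log_2K+\ell$. Hence $I(RB:X_J|X_{I_1})\leq2(\ell-\log_2K)$.
Measuring $R$ and using the chain rule, we obtain
\[
  \frac1K\sum_mI(B:X_J|X_{I_1})_{\rho_m}\leq2(\ell-\log_2K)\to0 .
\]
So the squashed entanglement $E_{\mathrm{sq}}$ of each $\rho_m^{X_JB}$ tends
to zero.

Li and Winter \cite[Cor.~1]{LW} proved that a bipartite state is within trace
norm $3.1\,|B|\,E_{\mathrm{sq}}^{1/4}$ of a separable one, where $|B|$ is the
dimension of one of the parties. To control this dimension, fix
$\zeta\in(0,1)$. The eigenvectors of $\varphi^B$ with eigenvalue at least
$2^{-\ell/\zeta}$ span a space of dimension at most $2^{\ell/\zeta}$, which
has weight at least $1-\zeta$ by Markov's inequality. Apply to $B$ the channel
that preserves this space and maps its complement to a fixed state inside it.
This moves $\rho_m$ by at most $2\sqrt\zeta$ in trace distance and does not
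increase $E_{\mathrm{sq}}$. Since $\ell$ is bounded and $\zeta$ is arbitrary,
the $\rho_m^{X_JB}$ are within a distance $\epsilon\to0$ of states separable
between $X_J$ and $B$.

Let $h=\lfloor|J|/2\rfloor$. We claim that
\begin{equation}\label{eq:claim}
  r\geq h\Bigl(\frac1{eq}-2\theta\Bigr).
\end{equation}
The theorem follows, since $\theta\to3/K$ and $h/n\to\delta-\frac12$. The
claim is trivial if $h<r$. Otherwise, the states $\rho_m^{X_JB}$ satisfy
Eq.~\eqref{eq:code} with length $|J|$ and distance $|J|-r+1$, and we form the
random pair $u,v\in X_J$ of Eq.~\eqref{eq:tilt} for them. For each
$G\subset J$ of size $h$, Lemmas~\ref{lem:pair} and~\ref{lem:hybrid}, with
$d'=h-r+1$, give
\begin{equation}\label{eq:sumT}
  \sum_{i\in G}\Ew(1-T_i)\leq r+2\theta h .
\end{equation}
Choose $G$ and $i\in G$ uniformly. The set $J\setminus\{i\}$ has room for two
disjoint subsets of size $h-1$, so by weak monotonicity the mean of
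$S(X_i|X_{G\setminus\{i\}})_u$ is non-negative for every $u$. By
Lemma~\ref{lem:entropy} below and Jensen's inequality, the left hand side of
Eq.~\eqref{eq:sumT} has mean at least $h/(eq)$. This proves
Eq.~\eqref{eq:claim}.
\end{IEEEproof}

\medskip
Letting $K\to\infty$ here and in Eq.~\eqref{eq:all} gives the upper bound in
Eq.~\eqref{eq:summary}.

\begin{lemma}\label{lem:entropy}
For the random pair of Eq.~\eqref{eq:tilt}, and with the notation of
Lemma~\ref{lem:hybrid},
\[
  \Ew(1-T_i)\geq\frac1{eq}\,2^{\Ew S(X_i|Y)_u}.
\]
\end{lemma}

\begin{IEEEproof}
We use the inequality of Nussbaum and Szko{\l}a \cite{NS}: states with
spectral decompositions $\alpha=\sum_j\alpha_j\proj{a_j}$ and
$\beta=\sum_k\beta_k\proj{b_k}$ satisfy
\[
  1-\tfrac12\|\alpha-\beta\|_1
  \geq\tfrac12\sum_{j,k}\min\{\alpha_j,\beta_k\}|\braket{a_j}{b_k}|^2 .
\]
Write $u^{YX_i}=\sum_ap_a\proj a$ and $u^Y=\sum_cr_c\proj c$, with positive
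eigenvalues only. Let $f_{ac}=\braket ca\in\CC^q$, and for $s>0$ put
\[
  N_u(s)=\sum_{a,c:\ p_a/r_c>s}r_c\proj{f_{ac}} .
\]
Primes denote the same data for $v$. The two states defining $T_i$ have
eigenvalues $p_ar'_{c'}$ and $r_cp'_{a'}$, whose minimum is
$r_cr'_{c'}\min\{p_a/r_c,p'_{a'}/r'_{c'}\}$. The corresponding eigenvectors
have overlap $\braket{f_{ac}}{f'_{a'c'}}$. Thus
\begin{equation}\label{eq:NS}
  1-T_i\geq\frac12\int_0^\infty\tr N_u(s)N_v(s)\,ds .
\end{equation}
Cauchy--Schwarz for the operators $\EE[N_u(s)\ox\proj x]$ and
$\1\ox\EE\proj x$ gives
\begin{equation}\label{eq:CS}
  \Ew\tr N_u(s)N_v(s)\geq\frac1q\bigl(\Ew\tr N_u(s)\bigr)^2 .
\end{equation}

Draw $u$ according to $\Ew$, then $(a,c)$ with probability
$p_a\|f_{ac}\|^2$, and set $Z=r_c/p_a$. Because
$\sum_ap_a\|f_{ac}\|^2=r_c$, we have $\EE\log_2Z=\Ew S(X_i|Y)_u$. Also
$\Ew\tr N_u(s)=\EE[Z;s<1/Z]$. The integral of the square of this function is
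$\EE\min\{Z,Z'\}$, where $Z'$ is an independent copy of $Z$. If $F$ is the
quantile function of $Z$, Jensen's inequality gives
\[
  \EE\min\{Z,Z'\}=\int_0^12(1-z)F(z)\,dz\geq\frac2e\,2^{\EE\log_2Z}.
\]
Together with Eqs.~\eqref{eq:NS} and~\eqref{eq:CS}, this is the assertion.
\end{IEEEproof}

\section{Constructions}
\label{sec:constr}
\begin{theorem}[Codes beyond the Plotkin bound]\label{thm:main}
Let $q\geq2$, $0<\delta<\delta_q$ and $0<\beta<(\delta_q-\delta)^2/18$. There
are $\kappa>0$ and $N_0$ such that the following holds for all integers
$N\geq N_0$, $b\geq1$ and $2\leq K\leq e^{\beta N}$. There exists an EAQECC of
length $n=Nb$, dimension $K$ and distance $d>\delta n$ with
\begin{equation}
  \ell\leq\log_2K+e^{-\kappa n}.
\end{equation}
It is $e^{-\kappa n}$-separable, and its shared state has Schmidt rank at most
$KN^2(b+1)^{(q-1)N}$.
\end{theorem}

Taking $b=1$ gives positive rate. Fixing $N$ and letting $b\to\infty$ gives
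the lower bound in Eq.~\eqref{eq:summary} and matches
Theorem~\ref{thm:robust}. In that case the Schmidt rank is polynomial in $n$,
so passing $1-1/q$ with $o(n)$ ebits does not depend on measuring entanglement
by the entropy.

The proof fixes a random encoder first. Exact decodability is then a linear
condition on Alice's half of the shared state, and we solve it by convex
duality. The use of a message-dependent measurement follows Cubitt
\emph{et al.}\ \cite{CLMW}. The duality is a relative of the one between
approximate degree and exact indistinguishability in classical secret sharing
\cite{BIVW}. The new difficulty is that one state has to serve all pairs of
messages at once.

\begin{IEEEproof}
Alice teleports the message, using $\log_2K$ ebits. It remains to transmit
the classical outcome $m\in[K^2]$ so that it survives
$t=\lfloor\delta n\rfloor$ erasures.

\emph{The encoder.} A \emph{block vector} is a unit vector of the form
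$u_1^{\ox b}\ox\cdots\ox u_N^{\ox b}\in X$. The block vectors span the space
$\mathcal W=(\operatorname{Sym}^b\CC^q)^{\ox N}$, of dimension at most
$(b+1)^{(q-1)N}$. Let $\|P\|_\times$ be the maximum of $|\bra vP\ket u|$ over
block vectors $u,v$. Lemma~\ref{lem:decay} below shows that, for block vectors
and $P\in\cL_t$,
\begin{equation}\label{eq:decay}
  |\bra vP\ket u|\leq\|P\|_\times\,\Gamma(u,v),
\end{equation}
where, with $D$ from Eq.~\eqref{eq:D},
\[
  \Gamma(u,v)=\exp\Bigl(-\frac{\max\{0,D(u,v)-t\}^2}{2n}\Bigr).
\]

Put $L=N^2$ and $\Lambda=[K^2]\times[L]$, and fix a block vector $a_0$. To each
$\lambda=(m,j)\in\Lambda$ we assign a unitary
$g_\lambda=g_{\lambda,1}^{\ox b}\ox\cdots\ox g_{\lambda,N}^{\ox b}$ and a vector
$\chi_\lambda\in\CC^L$, such that $(\chi_{m,j})_j$ is an orthonormal basis for
each $m$. By Lemma~\ref{lem:random} below, this can be done so that, for all
block vectors $a,a'$,
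\begin{align}
  \sum_{\lambda\neq\mu}\Gamma(g_\lambda a,g_\mu a')&\leq C_0,\label{eq:P1}\\
  \sum_{\lambda\neq\mu}\Gamma(g_\lambda a_0,g_\mu a_0)
     &\leq\epsilon_0:=e^{-\kappa_0n},\label{eq:P2}\\
  |\braket{\chi_\lambda}{\chi_\mu}|&\leq\frac1{4C_0}
     \quad(\lambda\neq\mu).\label{eq:P3}
\end{align}
The constants $C_0,\kappa_0>0$ depend only on $q,\delta,\beta$.

Besides her half of the teleportation state, Alice holds a system
$A'=\CC^L\ox\mathcal W$. To send $m$, she measures $\CC^L$ in the $m$-th basis.
On outcome $j$, she applies $g_{m,j}$ to $\mathcal W\subset X$ and transmits
it. The Kraus operators are $E_\lambda=\bra{\chi_\lambda}\ox g_\lambda$. Suppose
that $A'$ is in a state $\sigma$ whose purification is held by Bob, and that
\begin{equation}\label{eq:linear}
  \tr\sigma E_\lambda^\dagger PE_\mu=0
  \quad\text{for all }\lambda\neq\mu,\ P\in\cL_t .
\end{equation}
Then the encoded states satisfy Eq.~\eqref{eq:code} with $d=t+1$, so Bob finds
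$m$ with certainty after any $t$ erasures.

Let $\cT$ be the real vector space of Hermitian operators on $A'$ of the form
\[
  Q=\sum_{\lambda\neq\mu}E_\lambda^\dagger P_{\lambda\mu}E_\mu,
  \qquad P_{\lambda\mu}=P_{\mu\lambda}^\dagger\in\cL_t .
\]
Since $\cL_t$ is a complex vector space closed under adjoints,
Eq.~\eqref{eq:linear} says exactly that $\sigma\in\cT^\perp$. We look for such a
state near the unit vector $\xi_0=\ket1\ox a_0$.

\emph{The spectrum of $Q$.} Let $Q$ be as above, and put
$C=\max_{\lambda\neq\mu}\|P_{\lambda\mu}\|_\times$. By Eqs.~\eqref{eq:decay}
and~\eqref{eq:P2},
\begin{equation}\label{eq:small}
  \bra{\xi_0}Q\ket{\xi_0}\leq\epsilon_0C .
\end{equation}
We claim that the least eigenvalue of $Q$ satisfies
\begin{equation}\label{eq:negative}
  \min\operatorname{spec}Q\leq-C/4 .
\end{equation}
For $\alpha,\alpha'\in\Lambda$ and block vectors $a,a'$, the matrix element
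$\bra{\chi_\alpha\ox a}Q\ket{\chi_{\alpha'}\ox a'}$ equals
\[
  \sum_{\lambda\neq\mu}\braket{\chi_\alpha}{\chi_\lambda}
  \braket{\chi_\mu}{\chi_{\alpha'}}
  \bra{g_\lambda a}P_{\lambda\mu}\ket{g_\mu a'} .
\]
By Eqs.~\eqref{eq:decay}, \eqref{eq:P1} and~\eqref{eq:P3}, the terms with
$(\lambda,\mu)\neq(\alpha,\alpha')$ have total absolute value at most $C/4$. If
$\alpha=\alpha'$, these are all the terms. Now choose $\alpha\neq\alpha'$ and
block vectors $u,v$ attaining the maximum $C$, with phases such that
$\bra vP_{\alpha\alpha'}\ket u=-C$. Put
\[
  \xi=\chi_\alpha\ox g_\alpha^\dagger v+\chi_{\alpha'}\ox g_{\alpha'}^\dagger u .
\]
Expanding into four matrix elements gives
$\bra\xi Q\ket\xi\leq-2C+4\cdot C/4=-C$. As $0<\|\xi\|^2\leq4$, this proves
Eq.~\eqref{eq:negative}.

\emph{The shared state.} Consider the compact convex set
\[
  \{\proj{\xi_0}+\tau:\ \tau\geq0,\ \tr\tau=4\epsilon_0\}.
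\]
If it were disjoint from $\cT^\perp$, some $Q\in\cT$ would have strictly
positive inner product with all its elements. That would mean
\[
  \bra{\xi_0}Q\ket{\xi_0}+4\epsilon_0\min\operatorname{spec}Q>0,
\]
contradicting Eqs.~\eqref{eq:small} and~\eqref{eq:negative}. So there is a state
$\sigma=(\proj{\xi_0}+\tau)/(1+4\epsilon_0)$ that satisfies
Eq.~\eqref{eq:linear} exactly.

Since $\bra{\xi_0}\sigma\ket{\xi_0}\geq1-4\epsilon_0$, for large $N$ we have
\[
  \ell-\log_2K=S(\sigma)\leq h_2(4\epsilon_0)+4\epsilon_0\log_2(N^2q^n),
\]
where $h_2$ is the binary entropy. For the same reason, the purification of
$\sigma$ is within trace distance $2\sqrt{\epsilon_0}$ of a product
$\xi_0\ox x$. With that product in its place, the encoder would output a mixture
of the product vectors $g_\lambda a_0$, classically correlated with Bob. The code
is therefore $2\sqrt{\epsilon_0}$-separable, and any $\kappa<\kappa_0/2$ works
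for large $N_0$. The Schmidt rank is at most $K\dim A'$.
\end{IEEEproof}

\begin{lemma}\label{lem:decay}
Eq.~\eqref{eq:decay} holds for all $P\in\cL_t$ and all block vectors $u,v$.
\end{lemma}

\begin{IEEEproof}
We may assume $D=D(u,v)>t$. For each letter $i$, let $H_i$ be the projector onto
the positive eigenspace of $\proj{v_i}-\proj{u_i}$, where $u_i,v_i$ are the
factors on $X_i$. Then $H=\sum_iH_i$ satisfies
$\bra vH\ket v-\bra uH\ket u=D$. The $H_i$ agree within each block, so $z^H$ maps
block vectors to multiples of block vectors for every $z\neq0$.

Because $P\in\cL_t$, the function $f(z)=z^t\bra vz^{-H}Pz^H\ket u$ is a
polynomial. In a product state, $H$ is a sum of $n$ independent bits. For
$|z|=e^s$, Hoeffding's lemma therefore gives
\begin{align*}
  \|z^Hu\|&\leq\exp\bigl(s\bra uH\ket u+ns^2/4\bigr),\\
  \|\bar z^{-H}v\|&\leq\exp\bigl(-s\bra vH\ket v+ns^2/4\bigr).
\end{align*}
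For $s>0$, the maximum principle yields
\[
  |\bra vP\ket u|=|f(1)|\leq\|P\|_\times e^{-s(D-t)+ns^2/2}.
\]
Choose $s=(D-t)/n$.
\end{IEEEproof}

\begin{lemma}\label{lem:random}
There are $C_0,\kappa_0>0$ and $N_0$, depending only on $q,\delta,\beta$, such
that Eqs.~\eqref{eq:P1}--\eqref{eq:P3} can be satisfied whenever $N\geq N_0$.
\end{lemma}

\begin{IEEEproof}
Put $\gamma=\delta_q-\delta$ and fix $\beta'$ with $4\beta<\beta'<2\gamma^2/9$.
For large $N$ we have $|\Lambda|^2=K^4N^4\leq e^{\beta'N}$. Call an ordered pair
$\lambda\neq\mu$ \emph{close for $(a,a')$} if
\[
  D(g_\lambda a,g_\mu a')<(\delta+2\gamma/3)n .
\]
A pair that is not close has $\Gamma\leq e^{-2\gamma^2n/9}$. All such pairs
together contribute at most $e^{-\kappa_0n}$ to the sum in Eq.~\eqref{eq:P1}
or~\eqref{eq:P2}, where $\kappa_0=2\gamma^2/9-\beta'$. It suffices to arrange
that no pair is close for $(a_0,a_0)$, and that only boundedly many are close for
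any $(a,a')$.

Choose all $g_{\lambda,l}$ independently from the Haar measure on
$\mathrm U(q)$. Fix $\zeta\in(0,\gamma/6)$ with
$\beta'':=2(\gamma/3-2\zeta)^2>\beta'$. For fixed $a,a'$ and $\lambda\neq\mu$, the
quantity $D(g_\lambda a,g_\mu a')/n$ is an average of $N$ independent variables in
$[0,1]$ with mean $\delta_q$. By Hoeffding's inequality, the event
\begin{equation}\label{eq:event}
  D(g_\lambda a,g_\mu a')<(\delta+2\gamma/3+2\zeta)n
\end{equation}
has probability at most $e^{-\beta''N}$. In particular, with probability tending
to $1$ no pair is close for $(a_0,a_0)$, which gives Eq.~\eqref{eq:P2}.

Take a $\zeta$-net, in trace distance, of the pure states of $\CC^q$, and let
$\nu$ be its size. Fix an integer $s>2\ln\nu/(\beta''-\beta')$. Suppose that more
than $4s^2$ pairs are close for some $(a,a')$. As edges of a graph on $\Lambda$
they cover more than $2s$ vertices, so they contain a forest with $s$ edges.
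Rounding the factors of $a$ and $a'$ to the net changes each $D$ by at most
$2\zeta n$. Thus Eq.~\eqref{eq:event} holds on all edges of this forest for one of
$\nu^{2N}$ pairs of rounded vectors. Along the edges of a forest the unitaries
$g_\lambda^\dagger g_\mu$ are independent, as one sees by removing leaves one at a
time. The probability of this situation is therefore at most
\[
  \nu^{2N}|\Lambda|^{2s}e^{-s\beta''N}\leq\nu^{2N}e^{-s(\beta''-\beta')N}\to0 .
\]
This gives Eq.~\eqref{eq:P1} with $C_0=4s^2+1$.

Finally, choose the $K^2$ bases of $\CC^L$ independently from the Haar measure.
Two vectors from different bases violate Eq.~\eqref{eq:P3} with probability
$(1-(4C_0)^{-2})^{L-1}$. Since $L=N^2$, a union bound over at most $e^{\beta'N}$
pairs completes the proof.
\end{IEEEproof}

\medskip
Omitting the teleportation step gives a code for $K^2$ classical messages whose
entire entanglement is at most $e^{-\kappa n}$. Also, Eq.~\eqref{eq:code} implies
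that arbitrary errors on any $\lfloor t/2\rfloor$ letters at unknown positions can
be corrected. For qubits, any fraction of errors below $1/3$ is thus correctable
at positive rate, whereas binary classical codes stop at $1/4$.

The gain persists at positive entanglement rates. If $a$ divides $q$, dense coding
on an $a$-dimensional factor of each letter produces a classical alphabet of size
$aq$, with Plotkin limit $1-1/(aq)$. The same small excess improves this, too.

\begin{corollary}
Let $a<q$ be a divisor of $q$, and let $0<\delta<1-\frac1{a(2q-a)}$. Then there are
EAQECC of positive rate with $d>\delta n$ and
$\ell\leq\log_2K+n\log_2a+e^{-\Omega(n)}$.
\end{corollary}

\begin{IEEEproof}
Write $X_i=\CC^a\ox\CC^{q/a}$, and run the construction with $b=1$ on the second
factors. In addition, give each $\lambda$ an independent uniformly random word in
$\mathbb Z_{a^2}^n$, which Alice sends on the first factors by dense coding. Let
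$F_{\lambda\mu}$ be the set of positions where the words of $\lambda$ and $\mu$
differ. The first factors distinguish $\lambda$ from $\mu$ unless all of
$F_{\lambda\mu}$ is erased. So Eq.~\eqref{eq:linear} is needed only for $P$ in the
span of the operators supported on $t$-element sets containing $F_{\lambda\mu}$,
and we restrict $P_{\lambda\mu}$ accordingly.

For such $P$, the proof of Lemma~\ref{lem:decay}, with $H_i=0$ on
$F_{\lambda\mu}$, gives Eq.~\eqref{eq:decay} with the summands of $D$ on
$F_{\lambda\mu}$ replaced by $1$. These summands still lie in $[0,1]$ and are still
independent across positions and along forests. Their mean is
\[
  1-\frac{1-\delta_{q/a}}{a^2}=1-\frac1{a(2q-a)} .
\]
Lemma~\ref{lem:random} and the duality argument now apply with this number in place
of $\delta_q$.
\end{IEEEproof}

\section{Discussion}
\label{sec:disc}
The Singleton bounds of \cite{GHW} depend continuously on the entanglement. The
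Plotkin limit behaves differently: it is $1-1/q$ for separable encoded states and
$1-1/(2q-1)$ for states exponentially close to them, although decoding is exact in
both cases. The dominant part of our code consists of non-orthogonal product
vectors. Their overlaps are cancelled by the remainder of the shared state, which
can be tiny because the overlaps are.

Several questions remain. The first is the exact value of $\delta^*$, which for
qubits lies between $2/3$ and $3/4$. We conjecture that it equals $\delta_q$. It
would also be good to extend Theorem~\ref{thm:general} from vanishing excess to an
excess of $o(n)$.

A second question is whether $1-1/q$ can be passed with excess exactly zero, or with
a maximally entangled state of $o(n)$ ebits. Our proof needs the freedom to choose
the spectrum of $\sigma$. By Theorem~\ref{thm:elementary}, such codes could be
neither separable nor linear stabilizer codes.

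Finally, we have not optimized the rate, and the shared state is obtained by a
separation argument. Is there an explicit family with an efficiently preparable state
and an efficient decoder?

\begin{thebibliography}{99}
\bibitem{BDH} T. A. Brun, I. Devetak and M.-H. Hsieh, ``Correcting quantum errors
with entanglement'', \emph{Science} {\bf 314}:436--439, 2006.

\bibitem{GHW} M. Grassl, F. Huber and A. Winter, ``Entropic proofs of Singleton
bounds for quantum error-correcting codes'', \emph{IEEE Trans. Inf. Theory}
{\bf 68}(6):3942--3950, 2022.

\bibitem{Grassl} M. Grassl, ``Entanglement-assisted quantum communication beating
the quantum Singleton bound'', \emph{Phys. Rev. A} {\bf 103}:020601, 2021.

\bibitem{Plotkin} M. Plotkin, ``Binary codes with specified minimum distance'',
\emph{IRE Trans. Inf. Theory} {\bf 6}(4):445--450, 1960.

\bibitem{LBW} C.-Y. Lai, T. A. Brun and M. M. Wilde, ``Dualities and identities for
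entanglement-assisted quantum codes'', arXiv:1010.5506, 2010.

\bibitem{Luo} G. Luo, M. F. Ezerman, M. Grassl and S. Ling, ``How much entanglement
does a quantum code need?'', arXiv:2207.05647, 2022.

\bibitem{MO} R. Matsumoto and F. \"Ozbudak, ``Asymptotically good construction of
EAQECC with controlled amount of entanglement'', arXiv:2611.35348, 2026.

\bibitem{BWK} J.-H. Baek, B.-S. Won and J.-L. Kim, ``Validity and maximum violation
of the entanglement-assisted quantum Singleton bound for linear stabilizer codes'',
arXiv:2611.32126, 2026.

\bibitem{Yao} Y. Yao, T. Prasad, M. Grassl, S. Jafar and H. Sun, ``Space-sharing and
Singleton bounds for entanglement-assisted classical coding'', arXiv:2603.08563, 2026.

\bibitem{DN} J. DeFranco and A. Nemec, ``Entanglement-assisted codes outside the
stabilizer framework'', arXiv:2603.03182, 2026.

\bibitem{MOR} S. Mozes, B. Reznik and J. Oppenheim, ``Deterministic dense coding with
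partially entangled states'', arXiv:quant-ph/0403189, 2004.

\bibitem{Stahlke} D. Stahlke, ``Quantum zero-error source-channel coding and
non-commutative graph theory'', \emph{IEEE Trans. Inf. Theory} {\bf 62}(1):554--577,
2016.

\bibitem{Wilde} M. M. Wilde, ``Finite-blocklength classical communication over the
quantum erasure channel with and without classical feedback'', arXiv:2610.00440, 2026.

\bibitem{CMRSSW} T. Cubitt, L. Man\v{c}inska, D. E. Roberson, S. Severini, D. Stahlke
and A. Winter, ``Bounds on entanglement-assisted source-channel coding via the
Lov\'asz $\vartheta$ number and its variants'', \emph{IEEE Trans. Inf. Theory}
{\bf 60}(11):7330--7344, 2014.

\bibitem{Schoenberg} I. J. Schoenberg, ``Metric spaces and positive definite
functions'', \emph{Trans. Amer. Math. Soc.} {\bf 44}:522--536, 1938.

\bibitem{OW} T. J. Osborne and A. Winter, ``A quantum generalisation of Talagrand's
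inequality'', online research note, 2009.

\bibitem{DMTL} G. De Palma, M. Marvian, D. Trevisan and S. Lloyd, ``The quantum
Wasserstein distance of order 1'', \emph{IEEE Trans. Inf. Theory}
{\bf 67}(10):6627--6643, 2021.

\bibitem{DT} G. De Palma and D. Trevisan, ``The Wasserstein distance of order 1 for
quantum spin systems on infinite lattices'', \emph{Ann. Henri Poincar\'e}
{\bf 24}:4237--4282, 2023.

\bibitem{LW} K. Li and A. Winter, ``Squashed entanglement, $k$-extendibility, quantum
Markov chains, and recovery maps'', \emph{Found. Phys.} {\bf 48}:910--924, 2018;
arXiv:1410.4184.

\bibitem{NS} M. Nussbaum and A. Szko{\l}a, ``The Chernoff lower bound for symmetric
quantum hypothesis testing'', \emph{Ann. Statist.} {\bf 37}(2):1040--1057, 2009.

\bibitem{CLMW} T. S. Cubitt, D. Leung, W. Matthews and A. Winter, ``Improving
zero-error classical communication with entanglement'', \emph{Phys. Rev. Lett.}
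{\bf 104}:230503, 2010.

\bibitem{BIVW} A. Bogdanov, Y. Ishai, E. Viola and C. Williamson, ``Bounded
indistinguishability and the complexity of recovering secrets'', in
\emph{Proc. CRYPTO 2016}.
\end{thebibliography}
\end{document}
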